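# How many curves tie for the smallest half-region depth in a Gaussian sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-region depth gives its smallest sample value, $1/n$, to every curve that has no other curve entirely above it, or none entirely below it. We study the number $T_n$ of such curves in a sample from a continuous Gaussian process $X$ that, once centered, is everywhere positive with positive probability. Up to constant factors and a constant rescaling of the argument, $ET_n$ equals $\Lambda(\sqrt{\log n})^{-2}/\log n$, where $\Lambda$ is the Laplace transform of $\|X\|_\infty$. The bounds need no regularity of $\Lambda$ and are uniform over observation grids. They also describe the lower tail of the population depth. For the stationary Ornstein–Uhlenbeck process on $[0,1]$, $\log T_n$ is almost surely of order $(\log n)^{1/3}$. For the squared exponential covariance, it is almost surely asymptotic to $(\log\log n)^2/(2\log\log\log n)$.

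*Keywords:* Functional data; Half-region depth; Ties; Pareto maxima; Small ball probabilities

## 1. Introduction

López-Pintado and Romo (2011) introduced the half-region depth to rank a sample of curves, and used the shallow end of the ranking for trimming and outlier detection. At that end there is usually no single last curve. Every curve that is maximal or minimal in the pointwise order receives depth $1/n$. In this paper we ask how many curves share the last place, and which feature of their distribution decides this number.

Chakraborty and Chaudhuri (2014) and Kuelbs and Zinn (2015) showed that the depth can degenerate. For instance, two independent Brownian paths started at zero almost surely cross, so all $n$ curves tie. Kuelbs and Zinn also showed that adding a suitable random level makes the population depth positive. This leaves open how many ties remain.

For vectors, the question is that of counting Pareto maxima. With $d$ independent continuous coordinates, their expected number is asymptotic to $(\log n)^{d-1}/(d-1)!$ (Barndorff-Nielsen and Sobel, 1966). For a fixed nonsingular Gaussian covariance $\Sigma$, it is asymptotic to $a_\Sigma(\log n)^{d-1}$; see Cristi et al. (2026), who also discuss singular covariances, and the earlier work of Ivanin (1975). Jacobovic and Zuk (2023) and Ilienko and Jin (2026) let $d$ grow with $n$, keeping the coordinates independent. We know of no corresponding estimate for random curves, or for the dependent vectors obtained by observing them on finer and finer grids.

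We show that, for Gaussian data, the count is governed by small ball probabilities. Let $X$ be a centered continuous Gaussian process with $P(\min X>0)>0$, and put $\Lambda(r)=Ee^{-r\|X\|_\infty}$. Then, for $n\ge2$,

$$\frac{c}{\log n\;\Lambda(c\sqrt{\log n})^{2}}\le ET_n\le\frac{C}{\log n\;\Lambda(C\sqrt{\log n})^{2}}.$$

The same constants serve for every observation grid, with $\Lambda$ computed on that grid. In dimension $d$ we recover the order $(\log n)^{d-1}$. In infinite dimension the count exceeds every power of $\log n$, but is $\exp\{o(\sqrt{\log n})\}$.

The proof uses the Wills functional of convex geometry. Its relation to small ball probabilities is due to Alonso-Gutiérrez et al. (2021) in one direction and to Mourtada (2026) in the other. Our contribution is to show that this functional enters the distribution of the depth twice. It measures how many directions a curve has in which to be extreme, and also how hard it is for a second curve to stay above the first. Small ball estimates are also used by Dębicki et al. (2026), for the probability of staying above a high constant level.

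Section 2 fixes the notation. Section 3 proves dimension-free bounds for vectors, and Section 4 carries them over to curves and to the sample depth. Section 5 treats the covariance family simulated by López-Pintado and Romo (2011). Section 6 concludes.

## 2. Shallowest curves

Let $I$ be a compact interval or a finite set, and let $X,X_1,X_2,\ldots$ be independent copies of a Gaussian process with paths in $C(I)$. Inequalities between curves are understood to hold at every point, and $\|\cdot\|$ is the supremum norm. The population and sample half-region depths are

$$S_H(x)=\min\{P(X\le x),P(X\ge x)\},$$

$$S_{n,H}(x)=\frac1n\min\big\{\#\{i\le n:X_i\le x\},\ \#\{i\le n:X_i\ge x\}\big\}.$$

**Definition 1.** For $1\le k\le n$, let $T_{n,k}=\#\{i\le n:S_{n,H}(X_i)\le k/n\}$. The number of shallowest curves is $T_n=T_{n,1}$.

The depths of the observations are unchanged by translation and rescaling, so we take $X$ centered. We assume throughout the following condition.

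**A(b).** $E\|X\|\le1$, and the Cameron–Martin space of $X$ contains a function $w\ge1$ of norm at most $b$.

The support of $X$ is the closure of its Cameron–Martin space. Hence, after rescaling, A(b) holds for some $b$ if and only if $P(\min X>0)>0$. This is the case when the covariance is strictly positive, and for any process to which an independent nondegenerate normal level has been added. The restriction of $X$ to a finite subset of $I$ satisfies A(b) with the same $b$.

Put

$$G(x)=P(X\ge x),\qquad K(p)=P(G(X)\le p).$$

By the symmetry of $X$,

$$K(p)\le P(S_H(X)\le p)\le2K(p).\tag{1}$$

Our bounds are written in terms of

$$\Lambda(r)=e^{-\Psi(r)}=Ee^{-r\|X\|},\qquad \Theta_a(\ell)=\frac{a}{\ell\,\Lambda(a\sqrt\ell)^2},\qquad \ell(p)=1+\log\frac1p.$$

Note that $\Theta_a$ increases with $a$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi'(0)\le1$, so it is $1$-Lipschitz.

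Let $\varphi(\varepsilon)=-\log P(\|X\|\le\varepsilon)$. From $\Lambda(r)\ge e^{-r\varepsilon-\varphi(\varepsilon)}$ and $\Lambda(2r)=\int_0^\infty2re^{-2r\varepsilon-\varphi(\varepsilon)}d\varepsilon$ we get

$$\Psi(r)\le\inf_{\varepsilon>0}\{r\varepsilon+\varphi(\varepsilon)\}\le\Psi(2r)+\log2.\tag{2}$$

If $(X(t_1),\ldots,X(t_N))$ has a nonsingular covariance $\Sigma$, we may bound its density by its maximum and use $\|X\|\ge N^{-1}\sum_i|X(t_i)|$. This gives

$$\Lambda(r)\le(N/r)^N(\det\Sigma)^{-1/2}.\tag{3}$$

We write $\asymp$ when a ratio stays between two positive constants.

## 3. Finite-dimensional version

In this section $I$ is finite. Write $X(t)=\langle a_t,g\rangle$, where $g$ is standard normal in $\mathbb R^N$ and the vectors $a_t$ span $\mathbb R^N$. We identify $x\in\mathbb R^N$ with the curve $t\mapsto\langle a_t,x\rangle$. Thus $\|x\|=\max_t|\langle a_t,x\rangle|$, while $|x|$ is the Euclidean norm. By A(b), $|a_t|\le2$, and there is a vector $w$ with $|w|\le b$ and $\langle a_t,w\rangle\ge1$ for all $t$. Define

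$$A=\operatorname{conv}(\{0\}\cup\{a_t:t\in I\}),\qquad Q=\bigcup_{r>0}rA,\qquad Q^*=\{z:\langle a_t,z\rangle\ge0,\ t\in I\}.$$

Then $G(x)=P(g-x\in Q^*)$.

For a compact convex set $D\subset\mathbb R^N$, let

$$h_D(x)=\max_{y\in D}\langle y,x\rangle,\qquad J_D(x)=\max_{y\in D}\{\langle y,x\rangle-|y|^2/2\}.$$

Its Wills functional, in Gaussian normalization, is

$$W(D)=Ee^{J_D(g)}=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(x,D)^2/2}\,dx.$$

It is translation invariant, increasing in $D$, and at least $1$. We use four known results.

**(F1)** If $\exp\{-h_D(z)-|z|^2/2\}$ has barycenter zero, then $W(D)\,Ee^{-h_D(g)}\le1$. If $D=-D$, this product is also at least $c_1^N$, for an absolute $c_1\in(0,1)$. These are the functional Santaló inequality (Artstein-Avidan et al., 2004; Lehec, 2009) and its reverse (Klartag and Milman, 2005), applied to the Legendre pair $h_D+|\cdot|^2/2$ and $\operatorname{dist}(\cdot,D)^2/2$.

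**(F2)** Let $\Gamma_j$ be a $j\times N$ matrix of independent standard normal variables, and $\kappa_j$ the volume of the unit ball of $\mathbb R^j$. Then (Tsirelson, 1986; Vitale, 1996)

$$W(D)=1+\sum_{j\ge1}\frac{E\operatorname{vol}_j(\Gamma_jD)}{j!\,\kappa_j}.$$

**(F3)** The function $u\mapsto P(\|g\|\le e^u)$ is log-concave (Cordero-Erausquin et al., 2004).

**(F4)** The squared length of the projection of $g$ onto a closed convex cone has a law that is a mixture of $\chi_0^2,\ldots,\chi_N^2$ (see McCoy and Tropp, 2014).

The upper bound in the next lemma is from Alonso-Gutiérrez et al. (2021). Lower bounds of this kind are due to Mourtada (2026), who also combines (F2) with a reverse Santaló inequality. We include a proof of the form that we need.

**Lemma 1.** *There is an absolute $c_0>0$ such that, for all $r>0$,*

$$c_0/\Lambda(c_0r)\le W(rA)\le1/\Lambda(r).$$

**Proof.** Let $B=\operatorname{conv}\{\pm a_t\}$, so that $h_B=\|\cdot\|$ and $A\subset B\subset A-A$. The upper bound is (F1) applied to $rB$. The inequality $\operatorname{vol}_j(D-D)\le4^j\operatorname{vol}_j(D)$ for convex $D\subset\mathbb R^j$ (Rogers and Shephard, 1957) and (F2) give $W(rB)\le W(4rA)$. It therefore suffices to prove the lower bound for $B$.

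Let $j\le k$, and let $M$ be a $j\times k$ standard Gaussian matrix independent of $\Gamma_k$. Given $M$, the product $M\Gamma_k$ has the law of $(MM^\top)^{1/2}\Gamma_j$. Hadamard's inequality gives $E\det(MM^\top)^{1/2}\le k^{j/2}$. Comparing the terms in (F2),

$$W(sB)\ge EW(k^{-1/2}s\Gamma_kB).$$

Let $g'$ be an independent standard normal vector in $\mathbb R^k$ and $\theta=|g'|/\sqrt k$. By (F1) in $\mathbb R^k$ and Jensen's inequality,

$$W(sB)\ge\frac{c_1^k}{E\exp\{-sk^{-1/2}\|\Gamma_k^\top g'\|\}}=\frac{c_1^k}{E\Lambda(s\theta)}.\tag{4}$$

Since $\Lambda(e^u)=\int P(\|g\|\le e^{v-u})e^{v-e^v}dv$, (F3) and Prékopa's theorem show that $\Psi(e^u)$ is convex. Thus, with $m=r\Psi'(r)>0$, we have $\Lambda(\lambda r)\le\lambda^{-m}\Lambda(r)$ for every $\lambda>0$.

Take $i=\lceil m/2\rceil$ and $k=4i\le2m+4$. Then $E\theta^{-2i}=\prod_{j=1}^ik/(k-2j)\le2^i$, and so $E\theta^{-m}\le2^{m/2}$. With $\lambda=\sqrt2/c_1^2$, (4) yields

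$$W(\lambda rB)\ge\frac{c_1^{2m+4}\lambda^m2^{-m/2}}{\Lambda(r)}=\frac{c_1^4}{\Lambda(r)}.\qquad\square$$

For $h\in Q$, the Chernoff bound gives $G(x)\le\exp\{-\langle h,x\rangle+|h|^2/2\}$. The key step is that a whole Wills functional can be gained, for all $x$ at once, if $h$ is restricted to a suitable translate of $Q$.

**Lemma 2.** *For every $r>0$ there is $v\in rA$ such that*

$$G(x)\le\frac{\exp\{-\langle h,x\rangle+|h|^2/2\}}{W(rA)}\qquad\text{for all }x\in\mathbb R^N,\ h\in v+Q.$$

**Proof.** Put $s(z)=h_{rA}(-z)$, which vanishes on $Q^*$, and

$$F_v(z)=\exp\{-\langle v,z\rangle-s(z)-|z|^2/2\}.$$

The smooth function $v\mapsto\int F_v$ tends to infinity as $|v|\to\infty$. As in the construction of the Santaló point, choose $v$ to minimize it. Then $\int zF_v(z)\,dz=0$.

Since $F_v$ is locally Lipschitz with Gaussian decay, we also have $\int\nabla F_v=0$. The two identities give

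$$v\int F_v=\int(-\nabla s)F_v.$$

As $-\nabla s\in rA$ almost everywhere, it follows that $v\in rA$.

The function $f(z)=\langle v,z\rangle+s(z)$ is the support function of $v-rA$. By (F1), $Ee^{-f(g)}\le1/W(v-rA)=1/W(rA)$. Moreover, $y\mapsto Ee^{-f(g+y)}$ is smooth and log-concave, and its gradient at zero is a multiple of $\int zF_v(z)\,dz=0$. It is therefore maximal at zero, so

$$Ee^{-f(g+y)}\le1/W(rA)\qquad\text{for all }y.\tag{5}$$

Let $Z=g+h-x$. Shifting the Gaussian measure by $h$ gives

$$G(x)=e^{-\langle h,x\rangle+|h|^2/2}\,E\big[e^{-\langle h,Z\rangle};\,Z\in Q^*\big].$$

If $h\in v+Q$ and $Z\in Q^*$, then $\langle h,Z\rangle\ge\langle v,Z\rangle=f(Z)$. Now apply (5). $\square$

**Proposition 1.** *There is an absolute $c>0$ such that $K(p)\ge p\,\Theta_c(\ell(p))$ for $0<p\le1$.*

**Proof.** Write $\ell=\ell(p)$, and suppose first that $\ell\ge\ell_0$, a large absolute constant. Put

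$$r=\sqrt\ell/16,\qquad W_0=W(rA),\qquad L=\log\frac1{pW_0}.$$

Lemma 1 gives $1\le W_0\le e^r$, so $\ell/2\le L\le\ell$.

Take $v$ from Lemma 2. The set $v+rA\subset2rA$ lies in the ball of radius $4r$. Fix a unit vector $u\in Q$, let $\pi$ be the orthogonal projection onto $u^\perp$, and set

$$D=\pi(v+rA),\qquad\xi=\langle u,g\rangle,\qquad J=J_D(g).$$

The variables $\xi$ and $J$ are independent. If $\xi\ge4r$ and $h_0\in v+rA$, then

$$h=\pi h_0+\xi u=h_0+(\xi-\langle h_0,u\rangle)u\in v+Q.$$

Using this $h$ in Lemma 2 and optimizing over $h_0$, we obtain

$$G(g)\le W_0^{-1}e^{-\xi^2/2-J}\qquad\text{on }\{\xi\ge4r\}.$$

On the event $|J|\le L/2$, the number $y=\sqrt{2(L-J)}$ lies in $[\sqrt L,\sqrt{3L}]$. It thus exceeds $\max\{4r,1\}$, and $\xi\ge y$ implies $G(g)\le p$. Since $P(\xi\ge y)\ge e^{-y^2/2}/(6y)$ for $y\ge1$,

$$K(p)\ge\frac{pW_0}{6\sqrt{3\ell}}\,E\big[e^J;\,|J|\le L/2\big].\tag{6}$$

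We now remove the truncation. We have $J\le h_D(g)$, and $h_D$ is $4r$-Lipschitz. Jensen's inequality in $\xi$ gives $Eh_D(g)\le Eh_{2rA}(g)\le2r$. By Gaussian concentration, $Ee^{2J}\le e^{4r+32r^2}$. Hence, for large $\ell_0$,

$$E\big[e^J;\,|J|>L/2\big]\le e^{-L/2}(1+Ee^{2J})\le e^{-\ell/4}\big(1+e^{\sqrt\ell/4+\ell/8}\big)\le\tfrac12.$$

Because $Ee^J=W(D)\ge1$, the expectation in (6) is at least $W(D)/2$.

Finally, $v+rA\subset D+[-4r,4r]u$, so Fubini's theorem gives $W_0\le(1+4r)W(D)\le2\sqrt\ell\,W(D)$. Therefore

$$K(p)\ge\frac{pW_0^2}{24\sqrt3\,\ell},$$

and Lemma 1 proves the claim for $\ell\ge\ell_0$.

For $\ell<\ell_0$, the value $K(p)\ge K(e^{1-\ell_0})$ is bounded below by a positive absolute constant, while $p\,\Theta_c(\ell)\le ce^{2c\sqrt{\ell_0}}$. It is enough to decrease $c$. $\square$

For the upper bound, let $\Pi$ be the metric projection onto $Q$ and $\rho(x)=|\Pi x|$. The projection satisfies $\Pi x-x\in Q^*$ and $\langle\Pi x,x\rangle=\rho(x)^2$.

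**Lemma 3.** *For all $x\in\mathbb R^N$ and $y>0$,*

$$G(x)\ge\tfrac14e^{-2b^2}e^{-\rho(x)^2/2}\Lambda(2b\rho(x)),\tag{7}$$

$$P(\rho(g)\ge y)\le\frac{e^{2b^2}e^{-y^2/2}}{y^2\Lambda(2by)}.\tag{8}$$

**Proof.** Let $h=\Pi x$ and $\rho=|h|$. If $\|g-h-\varepsilon w\|\le\varepsilon$, then $g-h\in Q^*$, and hence $g-x\in Q^*$. Translating a symmetric set by $z$ multiplies its Gaussian measure by at least $e^{-|z|^2/2}$. Thus, for $0<\varepsilon\le2$,

$$G(x)\ge e^{-\rho^2/2-2b^2}\,e^{-b\rho\varepsilon}P(\|g\|\le\varepsilon).$$

Since $P(\|g\|\le2)\ge1/2$, the supremum of $e^{-b\rho\varepsilon}P(\|g\|\le\varepsilon)$ over $\varepsilon\le2$ is at least half its supremum over all $\varepsilon>0$. By (2), the latter is at least $\Lambda(2b\rho)/2$. This proves (7).

By (F4), the law of $\rho(g)$ has a density $q(y)e^{-y^2/2}$ on $(0,\infty)$, where $q$ is a polynomial with nonnegative coefficients. In particular, $q$ is nondecreasing there.

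Suppose that $\rho(x)\le2y$, and write $\Pi x=\sum_t\lambda_ta_t$ with $\lambda_t\ge0$. Then $\sum_t\lambda_t\le\langle\Pi x,w\rangle\le2by$. So $\Pi x\in2byA$, and $\rho(x)^2/2\le J_{2byA}(x)$. By Lemma 1,

$$yq(y)\le\int_y^{2y}q=E\big[e^{\rho(g)^2/2};\,y<\rho(g)\le2y\big]\le W(2byA)\le\frac1{\Lambda(2by)}.$$

As $\Psi$ is $1$-Lipschitz, $q(y+s)\le e^{2bs}/(y\Lambda(2by))$ for $s\ge0$. Hence

$$P(\rho(g)\ge y)\le\frac{e^{-y^2/2}}{y\Lambda(2by)}\int_0^\infty e^{2bs-s^2/2}e^{-ys}\,ds.$$

The inequality $2bs-s^2/2\le2b^2$ gives (8). $\square$

**Proposition 2.** *There is a constant $C$, depending only on $b$, such that $K(p)\le p\,\Theta_C(\ell(p))$ for $0<p\le1$.*

**Proof.** Write $\ell=\ell(p)$. By increasing $C$, we may assume that $\ell$ exceeds a large constant depending on $b$. The continuous function $e^{-y^2/2}\Lambda(2by)$ decreases strictly from $1$ to $0$, so there is $y>0$ with

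$$e^{-y^2/2}\Lambda(2by)=4e^{2b^2}p.$$

Since $e^{-2by}\le\Lambda(2by)\le1$ and $\ell$ is large, we have $\ell\le y^2\le2\ell$. By (7), $G(x)\le p$ implies $\rho(x)\ge y$. Then (8) gives

$$K(p)\le\frac{4e^{4b^2}p}{y^2\Lambda(2by)^2}\le\frac{4e^{4b^2}p}{\ell\,\Lambda(3b\sqrt\ell)^2}.\qquad\square$$

## 4. Ties in the functional half-region depth

No constant in Propositions 1 and 2 depends on the number of coordinates. We can therefore pass to curves. From now on $I$ is again a compact interval or a finite set.

**Theorem 1.** *Let $X$ be a centered continuous Gaussian process satisfying* A(b)*. There are an absolute $c>0$ and a constant $C$ depending only on $b$ such that, for all $0<p\le1$ and $1\le k\le n$,*

$$p\,\Theta_c(\ell(p))\le P(S_H(X)\le p)\le p\,\Theta_C(\ell(p)),\tag{9}$$

$$k\,\Theta_c(\ell(k/n))\le ET_{n,k}\le k\,\Theta_C(\ell(k/n)).\tag{10}$$

*The bounds (9) also hold for $K(p)$. The bounds (10) with $k=1$ also hold for the expected number of Pareto maxima.*

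**Proof.** Choose increasing finite sets $I_m$ with dense union in $I$. Let $G_m$ and $\Lambda_m$ be the functions associated with the restriction of $X$ to $I_m$. By continuity of the paths, $G_m\downarrow G$ and $\Lambda_m\downarrow\Lambda$ pointwise. For $p<p'\le1$,

$$\{G_m(X)\le p\}\subset\{G(X)\le p\}\subset\bigcup_j\{G_j(X)\le p'\},$$

and the union is increasing. Apply Propositions 1 and 2, pass to the limit along the grids, and let $p'\downarrow p$. This gives the bounds for $K(p)$, the case $p=1$ being immediate. Then (1) gives (9).

For (10), the case $k=n$ is (9) with $p=1$. Let $k<n$, $p=k/n$ and $\ell=\ell(p)$. Given $X_1$, the number of other sample curves above $X_1$ is binomial with parameters $n-1$ and $G(X_1)$. Let $U$ be the $k$th smallest of $n-1$ independent uniform variables. The expected number of curves with at most $k-1$ others above them is then $nEK(U)$. By symmetry,

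$$nEK(U)\le ET_{n,k}\le2nEK(U).$$

For $p\le u\le1$ we have $\ell/\ell(u)\le1+\log(u/p)\le u/p$. Together with the monotonicity of $K$ and $\Lambda$, this shows that

$$K(u)\le(1+u^2/p^2)\,p\,\Theta_C(\ell),\qquad0<u\le1.$$

Since $EU^2=k(k+1)/(n(n+1))\le2p^2$, we get $EK(U)\le3p\,\Theta_C(\ell)$.

In the other direction, Markov's inequality for a binomial variable gives $P(U\le p/2)\le1/2$. Also $\ell\le\ell(p/2)\le2\ell$. Hence $EK(U)\ge K(p/2)/2\ge p\,\Theta_c(\ell)/8$. Adjusting the constants completes the proof. $\square$

The rank of $X$ is the dimension of the linear span of the variables $X(t)$. The next theorem shows that the size of $ET_n$ is not due to rare samples.

**Theorem 2.** *Suppose, in addition, that $X$ has infinite rank. There are constants $c,C>0$ such that, almost surely as $n\to\infty$,*

$$(2-o(1))\,\Psi(c\sqrt{\log n})\le\log T_n\le(2+o(1))\,\Psi(C\sqrt{\log n}).$$

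**Proof.** Inequality (3) is available for every $N$, so $\Psi(r)/\log r\to\infty$. Consider $2^j<n\le2^{j+1}$. Factors that are powers of $j$ are then negligible on the scale of the statement.

Let $V_j$ count the indices $i\le2^{j+1}$ such that, among the first $2^j$ curves, no curve other than $X_i$ lies above $X_i$, or none lies below it. Then $T_n\le V_j$ and $EV_j\le2ET_{2^j}$. By Markov's inequality and the Borel–Cantelli lemma, $V_j\le j^2ET_{2^j}$ for all large $j$, almost surely. Theorem 1 gives the upper bound.

For the lower bound, let $p=2^{-j}j^{-2}$, so that $\log n\le\ell(p)=O(j)$. The number of indices $i\le2^j$ with $G(X_i)\le p$ is binomial, with mean

$$m_j\ge j^{-2}\Theta_c(\ell(p)).$$

For large $j$ we have $m_j\ge j^2$. By Chebyshev's inequality, this number is then below $m_j/2$ with probability at most $4/j^2$.

Among these curves, the expected number that lie below another of the first $2^{j+1}$ curves is at most $2^{j+1}p\,m_j=2m_j/j^2$. So more than $m_j/4$ of them do so with probability at most $8/j^2$. By the Borel–Cantelli lemma, almost surely $T_n\ge m_j/4$ throughout the block, for all large $j$. $\square$

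The number of ties also determines the small ball exponent.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) $\log ET_n=o(\sqrt{\log n})$.*

*(ii) If $X$ has finite rank $d$, then $ET_n\asymp(\log n)^{d-1}$. Otherwise, $T_n/(\log n)^a\to\infty$ almost surely for every $a$.*

*(iii) For each $\alpha>0$,*

$$\log ET_n\asymp(\log n)^{\alpha/(2+2\alpha)}\ \text{ as }n\to\infty\quad\Longleftrightarrow\quad\varphi(\varepsilon)\asymp\varepsilon^{-\alpha}\ \text{ as }\varepsilon\to0.$$

**Proof.** Since $\varphi(\varepsilon)$ is finite for each $\varepsilon>0$, (2) gives $\Psi(r)=o(r)$. As $T_n\ge1$ almost surely, (i) follows. In rank $d$, $\|X\|$ is a norm of a standard normal vector in $\mathbb R^d$, so $\Lambda(r)\asymp r^{-d}$. This and Theorems 1 and 2 give (ii).

Put $\nu=\alpha/(1+\alpha)$. By Theorem 1, the left side of (iii) is equivalent to $\Psi(r)\asymp r^\nu$. If $\varphi(\varepsilon)\asymp\varepsilon^{-\alpha}$, this follows from (2).

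Conversely, suppose that $\Psi(r)\asymp r^\nu$. Then $\varphi(\varepsilon)\ge\sup_r\{\Psi(r)-r\varepsilon\}\ge c\varepsilon^{-\alpha}$ for small $\varepsilon$. By (2), for each large $r$ there is $\varepsilon$ with $r\varepsilon+\varphi(\varepsilon)\le Cr^\nu$. Monotonicity gives $\varphi(Cr^{\nu-1})\le Cr^\nu$, which is the required upper bound because $\nu/(1-\nu)=\alpha$. $\square$

## 5. The simulation models

The Gaussian errors simulated by López-Pintado and Romo (2011) have covariances of the form

$$\gamma(s,t)=\sigma^2\exp\{-\beta|t-s|^\mu\},\qquad s,t\in[0,1],\tag{11}$$

with $\sigma,\beta>0$ and $0<\mu\le2$. Their uncontaminated model M0 has $\mu=1$, and the uncontaminated component of their models M5–M9 has $\mu=2$. In this section constants may depend on $\beta$ and $\mu$.

**Theorem 3.** *Let $X$ be a continuous Gaussian process with covariance (11).*

*(i) If $0<\mu<2$, then almost surely $\log T_n\asymp d_n$ for large $n$, where*

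$$d_n=(\log n)^{1/(2+\mu)}.$$

*(ii) Let $0<\mu<2$, and let $T_n^{(d)}$ be the number of shallowest observations when the curves are recorded only at $1/d,2/d,\ldots,1$. There is $n_0$ such that, uniformly in $d\ge2$ and $n\ge n_0$,*

$$\log ET_n^{(d)}\asymp\begin{cases}d\log(2d_n/d),&d\le d_n,\\ d_n,&d>d_n.\end{cases}$$

*(iii) If $\mu=2$, then almost surely*

$$\log T_n\sim\frac{(\log\log n)^2}{2\log\log\log n}.$$

**Proof.** Center $X$ and choose $\sigma$ so that $E\|X\|=1$. The covariance is positive, so A(b) holds, with the same $b$ on every grid. It remains to estimate $\Psi$ and its grid version $\Psi_d\le\Psi$.

*Parts (i) and (ii).* Put $R=r^{2/(2+\mu)}$. For $\varepsilon\le1$, the set $\{0\}\cup\{X(t):t\in[0,1]\}$ can be covered by $C\varepsilon^{-2/\mu}$ balls of radius $\varepsilon$ in $L^2$. By the theorem of Talagrand (1993), in the form of Ledoux (1996, p. 257), such a polynomial covering bound implies $\varphi(\varepsilon)\le C'\varepsilon^{-2/\mu}$. Hence, by (2),

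$$\Psi_d(r)\le\Psi(r)\le CR,\qquad r\ge1.\tag{12}$$

If $d\le R$, put $r_0=d^{1+\mu/2}\le r$. A change of scale in the $d$-dimensional Gaussian integral gives $\Psi_d(r)\le\Psi_d(r_0)+d\log(r/r_0)$. Using (12) at $r_0$,

$$\Psi_d(r)\le Cd\log(2R/d),\qquad d\le R.\tag{13}$$

The spectral density $f$ of (11) is a multiple of a symmetric stable density, so $f(\lambda)\ge c\lambda^{-1-\mu}$ for $\lambda\ge1$. For $0<\delta\le1$, Parseval's identity gives

$$\operatorname{Var}\sum_jz_jX(j\delta)\ge\int_{2\pi/\delta}^{4\pi/\delta}\Big|\sum_jz_je^{\mathrm ij\delta\lambda}\Big|^2f(\lambda)\,d\lambda\ge c'\delta^\mu\sum_jz_j^2.$$

For $N\le d$, the grid contains the points $\delta,2\delta,\ldots,N\delta$, where $\delta=\lfloor d/N\rfloor/d\ge1/(2N)$. Their covariance matrix has determinant at least $(cN^{-\mu})^N$. By (3), there is a constant $\eta\in(0,1)$ such that

$$\Psi_d(r)\ge(1+\mu/2)\,N\log(\eta R/N),\qquad1\le N\le d.\tag{14}$$

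Take $N=\min\{d,\lfloor\eta R/2\rfloor\}$. Together with (12) and (13), this shows that, for large $r$ and uniformly in $d$,

$$\Psi_d(r)\asymp m\log(2R/m),\qquad m=\min\{d,R\}.\tag{15}$$

In particular $\Psi(r)\asymp R$, and Theorem 2 gives (i).

Taking $N=2$ in (14) gives $\Psi_d(r)\ge2\log r-C$. This absorbs the factor $1/\ell$ in Theorem 1. With $\ell=1+\log n$, we obtain

$$\Psi_d(c\sqrt\ell)-C'\le\log ET_n^{(d)}\le2\Psi_d(C\sqrt\ell)+C'.$$

The right side of (15) tends to infinity uniformly in $d$, and changes by a bounded factor when $R$ does. This proves (ii).

*Part (iii).* Put $L=\log r$. We show that

$$\Psi(r)\sim L^2/\log L.\tag{16}$$

The corresponding order of $\varphi$ is known from Aurzada et al. (2008); here we need the constant. With independent standard normal variables $\xi_j$, we can write

$$X(t)=e^{-\beta t^2}\sum_{j\ge0}s_j\xi_jt^j,\qquad s_j=\sigma(2\beta)^{j/2}/\sqrt{j!}.$$

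Let $N=\lceil2L/\log L\rceil$, so that $N=o(L)$ and $\frac12N\log N\sim L$. By Stirling's formula, uniformly for $0\le j\le3N$,

$$\log(rs_j)=L-\tfrac12j\log N+O(N)=L(1-j/N)+o(L).\tag{17}$$

We have $\|X\|\le\sum_js_j|\xi_j|$, and $|\xi_j|$ is stochastically smaller than an exponential variable of mean $2$. Thus

$$\Psi(r)\le\sum_{j\ge0}\log(1+2rs_j)=(1+o(1))NL/2.$$

Here (17) handles the terms $j\le3N$. The remaining terms contribute $o(1)$, because $rs_{3N}\to0$ and $s_{j+1}\le s_j/2$ for large $j$.

For the reverse bound, let $\Sigma$ be the covariance matrix at the points $t_i=i/N$, $1\le i\le N$. Keeping only the terms $j<N$ of the series decreases this matrix in the positive semidefinite order. Vandermonde's formula then gives

$$(\det\Sigma)^{1/2}\ge e^{-\beta N}\prod_{j<N}s_j\prod_{i<i'}(t_{i'}-t_i)=e^{-\beta N}\prod_{j<N}\frac{s_j\,j!}{N^j}.$$

Since $j!/N^j\ge e^{-N}$, (3) and (17) yield

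$$\Psi(r)\ge\sum_{j<N}\log(rs_j)-O(N^2)=(1+o(1))NL/2.$$

This proves (16). If $r$ is any constant multiple of $\sqrt{\log n}$, then $L\sim\frac12\log\log n$. The two bounds in Theorem 2 are therefore asymptotically equal, and (iii) follows. $\square$

For $\mu<2$, part (ii) identifies $d_n$ as the number of grid points beyond which further refinement does not change the order of $\log ET_n^{(d)}$. Independent coordinates behave very differently. Once their number grows faster than $\log n$, almost all observations are Pareto maxima (Jacobovic and Zuk, 2023).

## 6. Conclusions

For continuous Gaussian data that have positive probability of lying strictly above their mean, the shallow end of the half-region ranking is governed by the Laplace transform of the supremum norm of the centered process. The fraction of curves tied for last place tends to zero. In infinite rank, their number nevertheless exceeds every power of $\log n$.

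This bears on outlier detection, since minimal sample depth is reached by many uncontaminated curves. Knowing the population depth does not remove the effect. By (3) and (9), for any fixed $a>0$, the rule $S_H(X_i)\le a/n$ flags an expected number of uncontaminated curves that tends to infinity whenever the rank is at least two.

For $\mu=2$ we have found the leading constant of $\log T_n$. For $\mu<2$ we have found only its order. Whether $\log T_n/(\log n)^{1/(2+\mu)}$ converges remains open, even for the Ornstein–Uhlenbeck process.
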